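# A Short Proof of the Exact State Reduction for Pull-Based Estimation under the Age of Incorrect Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a monitor that pulls samples from a finite-state Markov source over a zero-delay link with independent losses. The monitor starts synchronized with the source and uses maximum a posteriori (MAP) estimation. Zanni, Assaad, and Soleymani proved that its joint belief about the source and the age of incorrect information (AoII) is determined by the last observed state and the elapsed time, that this pair is a sufficient state, and that the expected AoII is at most the elapsed time. We give a one-paragraph proof of this theorem under the same assumptions. We then derive a first-moment recursion that yields the explicit costs of the reduced model without an analysis of sample paths. For the discounted problem, we also obtain short proofs of their truncation bound, with the same constant, and of their waiting-time theorem for reliable links. Finally, we show with a two-state source that their performance bound for the persistent policy can fail, and we prove a valid replacement.

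**Index Terms.** Age of incorrect information, belief Markov decision process, MAP estimation, model reduction.

## I. Introduction

A monitor that tracks a random process over a network must decide when a new sample is worth its cost. The age of information [2] measures how old the latest sample is, whether or not the resulting estimate is still right. The age of incorrect information (AoII) [3] measures how long the estimate has been wrong. For a source $X_t$ and an estimate $\hat X_t$ that agree at time $0$, it is

$$
\Delta_t=t-\max\{\tau\le t: X_\tau=\hat X_\tau\}. \tag{1}
$$

A monitor that has to request its samples does not observe $\Delta_t$, so it bases its decisions on a joint distribution of the source state and the AoII. The main theorem of Zanni, Assaad, and Soleymani [1, Theorem 1] replaces this distribution by two observable integers. The rest of their analysis is built on this reduction, and our purpose is to simplify its proof.

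### A. Existing Approaches and Related Work

The joint source-AoII belief under MAP estimation was introduced by Cosandal, Ulukus, and Akar [4] for a link with unit delay. In later work [5], the same authors treat an error-free zero-delay link as an average-cost semi-Markov decision process whose actions are waiting times. They compute its costs from the full joint distribution of the source and the AoII, and they do not consider losses.

The only earlier proof of the reduction that we know for the present model is [1, Appendix A]. It has three stages. The first shows that a family of beliefs is closed under all observations. The second identifies the source marginals by induction. The third expands the AoII along a sample path as a sum of products of mismatch indicators. That expansion gives the bound on the expected AoII and, through the Markov property, a matrix formula for it. A further estimate of mismatch runs is made in [1, Appendix B].

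Both ideas that we use have precedents. The fact that a perfect observation erases the earlier history underlies the first stage in [1], and we retain it. It also appears in uncertainty-of-information scheduling [6] and in intermittently observable Markov decision processes (MDPs) [7]. Tracking the first moment of an age separately on each discrete state is the central device of the stochastic hybrid systems method [8], [9]. Our recursion is a discrete-time instance of that device.

### B. Main Contributions and Organization

We work in the model of [1], with an arbitrary transition matrix. Our contributions are as follows.

- We prove all assertions of [1, Theorem 1] from the reset property and a remark on the support of the belief. The second and third stages above are not needed.
- We obtain from one moment recursion the cost formula of [1, Appendix A] and the geometric cost bound of [1, Appendix B].
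- We recover the truncation bound [1, Theorem 2] without a regeneration inequality. For reliable links, we recover [1, Theorem 3] from the standard existence of a stationary optimal policy.
- We give a counterexample to the persistent-policy bound [1, Theorem 4] and prove a corrected bound.

The first three items simplify the proofs of known results. We do not revisit the results of [1] on hybrid estimators or multiple sources.

Sections II and III recall the model and the optimization problem. Section IV presents the reduction and its truncation. Sections V and VI deal with reliable and unreliable links, and Section VII concludes. All proofs are in the appendices.

## II. Networked System Model

This section recalls the model of [1]. We write its belief update in vector form, which makes the later computations immediate.

### A. Source, Channel, and Age of Incorrect Information

The source $X_t$ is a Markov chain on $\mathcal X=\{1,\dots,N\}$ with transition matrix $P$. In slot $t$, the monitor either idles ($a_t=0$) or pulls ($a_t=1$). A pull succeeds with probability $s\in[0,1]$, independently of the source and of the past. The observation is $o_t=X_t$ after a successful pull and $o_t=\varnothing$ otherwise.

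Before the observation, the monitor holds the MAP estimate $\hat X_t^-$, with ties broken by a fixed order. The estimate $\hat X_t^+$ after the observation equals $o_t$ if $o_t\neq\varnothing$ and equals $\hat X_t^-$ otherwise. The corresponding AoII values satisfy

$$
\Delta_t^+=\Delta_t^-\,\mathbb 1\{X_t\ne\hat X_t^+\},\qquad
\Delta_{t+1}^-=(\Delta_t^++1)\,\mathbb 1\{X_{t+1}\ne\hat X_{t+1}^-\}. \tag{2}
$$

### B. Joint Beliefs and Their Update

The prior belief $b_t$ is the law of $(X_t,\Delta_t^-)$ given the earlier actions and observations. Let $b^k$ denote the point mass at $(k,0)$. The system starts from $b_0=b^{i_0}$ for some $i_0\in\mathcal X$.

For a belief $b$, let $b(\Delta)$ be the row vector with entries $b(x,\Delta)$, $x\in\mathcal X$. The source marginal is $\pi_b=\sum_\Delta b(\Delta)$, and its mode is the MAP state of $b$. For a probability vector $p$, let $D(p)$ be the identity matrix with the diagonal entry at the mode of $p$ replaced by zero.

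The update has two steps, one for each equation in (2). The observation step $U$ is given by $U(b,k)=b^k$ for $k\in\mathcal X$, while $U(b,\varnothing)$ moves the mass of the MAP state of $b$ to $\Delta=0$ and changes nothing else. The prediction step $\Phi$ is given by

$$
\Phi(b)(0)=\pi_bP\bigl(I-D(\pi_bP)\bigr),\qquad
\Phi(b)(\Delta+1)=b(\Delta)PD(\pi_bP),\quad \Delta\ge0. \tag{3}
$$

Thus

$$
b_{t+1}=F(b_t,o_t):=\Phi\bigl(U(b_t,o_t)\bigr). \tag{4}
$$

These are equations (11)–(14) of [1]. A belief is *reachable* if it arises from $b_0$ through finitely many actions and observations of positive probability.

## III. Remote State Estimation Problem

We next state the optimization problem. Given a discount factor $\gamma\in(0,1)$ and a price $\lambda\ge0$ per pull, its optimal value over history-dependent policies $\phi$ is

$$
V^*(b_0)=\inf_\phi\ \mathbb E^\phi\Bigl[\sum_{t\ge0}\gamma^t(\Delta_t^++\lambda a_t)\Bigr]. \tag{5}
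$$

The associated belief-MDP has the update (4), with cost and observation probabilities

$$
c(b,a)=(1-sa)\sum_{x,\Delta}\Delta\,b(x,\Delta)+\lambda a,\qquad
\rho(k\mid b,a)=sa\,\pi_b(k),\qquad
\rho(\varnothing\mid b,a)=1-sa. \tag{6}
$$

We use one textbook fact [10], [11]. In a discounted MDP with countably many states, finitely many actions, and nonnegative costs, the optimal value satisfies the Bellman equation, and some stationary deterministic policy is optimal from every state. The proofs of Theorem 1 and Lemma 1 do not use this fact.

## IV. Model Reduction Analysis

In this section, we first state the reduction theorem. We then compute the reduced model explicitly and bound the error caused by truncating it.

### A. Parameterization of Reachable Beliefs

For $i\in\mathcal X$ and $n\ge0$, define

$$
b_{i,0}:=b^i,\qquad b_{i,n+1}:=F(b_{i,n},\varnothing),\qquad
g_i(n):=\sum_{x,\Delta}\Delta\,b_{i,n}(x,\Delta). \tag{7}
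$$

Since $U(b^i,\varnothing)=U(b^i,i)$, these definitions agree with those of [1] for $n\ge1$. The last observed state and the elapsed time form a pair that starts at $(i_0,n_0)=(i_0,0)$ and evolves as

$$
(i_{t+1},n_{t+1})=
\begin{cases}
(k,1), & o_t=k\in\mathcal X,\\
(i_t,n_t+1), & o_t=\varnothing.
\end{cases} \tag{8}
$$

**Theorem 1** ([1, Theorem 1]). *In the model of Section II, $b_t=b_{i_t,n_t}$ for all $t$ under every policy. In particular, each reachable prior belief other than $b_0$ equals $b_{i,n}$ for some $i\in\mathcal X$ and $n\ge1$. The observable pair $(i_t,n_t)$ is a sufficient state: given the history and the action, the expected cost and the law of the next pair depend only on the current pair and the action. Moreover,*

$$
0\le g_i(n)\le n. \tag{9}
$$

*Proof.* See Appendix A.

For computation, one also wants explicit costs and transition probabilities. Let $e_i$ be the $i$-th unit row vector and $\mathbf 1$ the all-ones column vector, and set

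$$
\mu_i(n):=\sum_\Delta \Delta\,b_{i,n}(\Delta),\qquad
D_i(n):=D(e_iP^n),\qquad
q:=1-\min_{j,k}P_{jk}.
$$

Then $g_i(n)=\mu_i(n)\mathbf 1$.

**Lemma 1.** *The source marginal of $b_{i,n}$ is $e_iP^n$, and*

$$
\mu_i(0)=0,\qquad \mu_i(n)=\bigl(\mu_i(n-1)+e_iP^{n-1}\bigr)PD_i(n),\quad n\ge1. \tag{10}
$$

*Consequently,*

$$
g_i(n)=\sum_{r=1}^n e_iP^rD_i(r)\,PD_i(r+1)\cdots PD_i(n)\,\mathbf 1, \tag{11}
$$

*where the term with $r=n$ is $e_iP^nD_i(n)\mathbf 1$, and*

$$
g_i(n)\le A_q(n):=q+q^2+\dots+q^n. \tag{12}
$$

*Proof.* See Appendix B.

By (6), the reduced MDP has cost $(1-sa)g_i(n)+\lambda a$ at $(i,n)$. With probability $1-sa$ the observation is null and the next state is $(i,n+1)$. With probability $sa(P^n)_{ik}$ the observation is $k$ and the next state is $(k,1)$. The optimal value therefore satisfies

$$
V_i(n)=\min_{a\in\{0,1\}}\Bigl\{\lambda a+(1-sa)\bigl(g_i(n)+\gamma V_i(n+1)\bigr)+\gamma sa\sum_k(P^n)_{ik}V_k(1)\Bigr\}. \tag{13}
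$$

Taking $n=0$ gives $V^*(b_0)=\gamma V_{i_0}(1)$. This is the reduced model of [1]. By (10), it can be built with two vector-matrix products per state and without storing any joint belief.

### B. Truncation of the State Space

Fix $H\ge1$. The truncated model of [1] stops charging costs as soon as $n_t$ reaches $H+1$. Let $V_{i,H}(n)$ be its optimal value, and let $V_H^*(b_0):=V_{i_0,H}(0)=\gamma V_{i_0,H}(1)$. Write $\eta:=1-s$ and $\beta:=\gamma\eta$, and define, with the convention $0^0=1$,

$$
h(n):=\lambda+\eta A_q(n),\qquad \overline C_n:=\sum_{r\ge0}\beta^r h(n+r). \tag{14}
$$

Summing the series gives the constants used in [1]:

$$
\overline C_n=
\begin{cases}
\dfrac{\lambda}{1-\beta}+\dfrac{\eta q}{1-q}\Bigl(\dfrac1{1-\beta}-\dfrac{q^n}{1-\beta q}\Bigr), & q<1,\\[3mm]
\dfrac{\lambda+\eta n}{1-\beta}+\dfrac{\eta\beta}{(1-\beta)^2}, & q=1.
\end{cases}
$$

**Theorem 2** ([1, Theorem 2]). *For every $H\ge1$ and every initial state $i_0$,*

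$$
0\le V^*(b_0)-V_H^*(b_0)\le\gamma^{H+1}\overline M_H,\qquad
\overline M_H:=\overline C_{H+1}+\frac{\gamma s}{1-\gamma}\,\overline C_1. \tag{15}
$$

*Proof.* See Appendix C.

The comparison with the policy that always pulls is taken from [1]. The proof is shorter because the law of the elapsed time under that policy is explicit, so its cost is bounded by a single sum.

## V. Look-Up-Table Policy for Reliable Links

When $s=1$, the first pull after an observation always succeeds. Only the time of that pull can therefore matter.

**Theorem 3** ([1, Theorem 3]). *Let $s=1$. There exist $m_1^*,\dots,m_N^*\in\{1,2,\dots\}\cup\{\infty\}$ such that the following policy is optimal from $b_0$ and from every state $(k,1)$: after observing $i$, idle while $n<m_i^*$ and pull at $n=m_i^*$.*

*Proof.* See Appendix D.

## VI. Persistent Policy for Unreliable Links

We finally examine the performance bound of [1, Theorem 4], which turns out to need a correction. The preceding sections do not depend on this one.

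Let $s\in(0,1)$. For a vector $m=(m_1,\dots,m_N)$ of positive integers, the persistent policy pulls at $(i,n)$ exactly when $n\ge m_i$. Let $J_i(m)$ be its discounted cost from $(i,1)$. Fix $K\ge\max_i m_i$, and put $\tilde g_i(n)=g_i(n)$ for $n\le K$ and $\tilde g_i(n)=n$ for $n>K$. The upper estimate of $J(m)$ in [1] is $u:=(I-\Gamma(m))^{-1}\widetilde C$, where, in series form,

$$
\begin{aligned}
\Gamma_{ik}(m)&=s\sum_{n\ge m_i}\gamma^n\eta^{n-m_i}(P^n)_{ik},\\
\widetilde C_i&=\sum_{n=1}^{m_i-1}\gamma^{n-1}g_i(n)+\sum_{n\ge m_i}\gamma^{n-1}\eta^{n-m_i}\bigl(\lambda+\eta\tilde g_i(n)\bigr).
\end{aligned} \tag{16}
$$

Row $i$ of $\Gamma(m)$ sums to $s\gamma^{m_i}/(1-\beta)\le\gamma^{m_i}<1$, so the inverse exists and is nonnegative.

For $T\ge1$ and $a\in\{0,1\}^T$, let $Q_n=\prod_{r=1}^n(1-sa_r)$ and

$$
C_{i,T}(a)=\sum_{n=1}^T\gamma^{n-1}\bigl(\lambda a_nQ_{n-1}+g_i(n)Q_n\bigr),\qquad
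\Gamma_T(a)=\sum_{n=1}^T\gamma^nsa_nQ_{n-1}+\gamma^TQ_T. \tag{17}
$$

The number $\Gamma_T(a)$ is a convex combination of $\gamma,\dots,\gamma^T$ and so lies in $(0,1)$. The lower estimate of $V_i(1)$ in [1] is

$$
w_i:=\min_a\bigl\{C_{i,T}(a)+\Gamma_T(a)v_T\bigr\},\qquad
v_T:=\min_{k,a}\frac{C_{k,T}(a)}{1-\Gamma_T(a)}. \tag{18}
$$

Up to the common factor $1-\gamma$, [1, Theorem 4] asserts that, for every distribution $\nu$ on $\mathcal X$,

$$
0\le\sum_i\nu_i\bigl(J_i(m)-V_i(1)\bigr)\le\sum_i\nu_i(u_i-w_i). \tag{19}
$$

**Proposition 1.** *Let $s\in(0,1)$, $\gamma=0.99$, $\lambda=100$, $T=5$, and*

$$
P=\begin{pmatrix}1/3&2/3\\ 1&0\end{pmatrix}.
$$

*If $m_1=m_2=K$ is sufficiently large, then $u_i<w_i$ for $i=1,2$. Hence (19) fails for every $\nu$.*

*Proof.* See Appendix E.

The argument in [1, Appendix D] grants a free regeneration at slot $T$ and takes this to lower the cost. That step presumes $V_i(T+1)\ge\min_kV_k(1)$. The MAP rule, however, minimizes the probability of an error and does not control its duration. In the example, the expected AoII rises shortly after an observation and then falls. The truncated model provides a lower estimate that is always valid.

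**Proposition 2.** *For every transition matrix $P$, every $s\in(0,1)$, and all $m$, $K$, $T$ as above,*

$$
0\le J_i(m)-V_i(1)\le u_i-V_{i,T}(1),\qquad i\in\mathcal X. \tag{20}
$$

*Proof.* See Appendix F.

## VII. Conclusions

The exact reduction of [1] follows from two properties of the belief update: a successful observation resets it, and the AoII grows by at most one per slot. One moment recursion then supplies the costs of the reduced model and the estimate needed to truncate it. The same recursion produces a counterexample to the persistent-policy bound of [1], which becomes valid when its lower estimate is replaced by the value of the truncated model.

## References

[1] M. Zanni, M. Assaad, and T. Soleymani, "Age of incorrect information for pull-based state estimation of general Markov sources," arXiv:2608.13248, Aug. 2026.

[2] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012.

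[3] A. Maatouk, S. Kriouile, M. Assaad, and A. Ephremides, "The age of incorrect information: A new performance metric for status updates," *IEEE/ACM Trans. Netw.*, vol. 28, no. 5, pp. 2215–2228, 2020.

[4] I. Cosandal, S. Ulukus, and N. Akar, "Joint age-state belief is all you need: Minimizing AoII via pull-based remote estimation," arXiv:2411.07179, 2024.

[5] I. Cosandal, S. Ulukus, and N. Akar, "Minimizing age of incorrect information in pull-based remote estimation of a Markov source," arXiv:2610.22265, 2026.

[6] G. Chen, S. C. Liew, and Y. Shao, "Uncertainty-of-information scheduling: A restless multiarmed bandit framework," *IEEE Trans. Inf. Theory*, vol. 68, no. 9, pp. 6151–6173, 2022.

[7] G. Chen and S. C. Liew, "Intermittently observable Markov decision processes," arXiv:2302.11761, 2023.

[8] R. D. Yates and S. K. Kaul, "The age of information: Real-time status updating by multiple sources," *IEEE Trans. Inf. Theory*, vol. 65, no. 3, pp. 1807–1827, 2019.

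[9] R. D. Yates, "The age of information in networks: Moments, distributions, and sampling," arXiv:1806.03487, 2018.

[10] R. E. Strauch, "Negative dynamic programming," *Ann. Math. Statist.*, vol. 37, no. 4, pp. 871–890, 1966.

[11] M. L. Puterman, *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

## Appendix A: Proof of Theorem 1

Since $U(b,k)=b^k=U(b^k,\varnothing)$, we have $F(b,k)=b_{k,1}$ for every belief $b$, while $F(b_{i,n},\varnothing)=b_{i,n+1}$ by definition. These are the two cases of (8), and $b_0=b_{i_0,0}$, so $b_t=b_{i_t,n_t}$ for all $t$. By (6), the expected cost and the law of $o_t$ are then functions of $(i_t,n_t,a_t)$, and by (8) so is the law of the next pair. Finally, $U$ never raises the AoII and $\Phi$ raises it by at most one. Hence $b_{i,n}$ is supported on $0\le\Delta\le n$, which gives (9). ∎

## Appendix B: Proof of Lemma 1

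For a finitely supported belief $b$, put $\mu_b=\sum_\Delta\Delta\,b(\Delta)$. Summing (3) over the AoII, first without weights and then weighted by the AoII, gives

$$
\pi_{\Phi(b)}=\pi_bP,\qquad \mu_{\Phi(b)}=(\mu_b+\pi_b)PD(\pi_bP). \tag{21}
$$

By the first identity and (3), every $\Phi(b)$ has zero AoII on its own MAP state, and so does $b^i$. Thus $U(\cdot,\varnothing)$ fixes each $b_{i,n}$, and $b_{i,n+1}=\Phi(b_{i,n})$. Now (21) gives the marginal $e_iP^n$ and the recursion (10), which unrolls to (11). Every row of $PD_i(n)$ sums to at most $q$, so multiplying (10) by $\mathbf 1$ yields $g_i(n)\le q\bigl(g_i(n-1)+1\bigr)$. Since $g_i(0)=0$, this proves (12). ∎

## Appendix C: Proof of Theorem 2

Start at $(i,n)$ and pull in every slot. After $t$ slots, the elapsed time is $n+t$ with probability $\eta^t$, and it is $r+1$ with probability $s\eta^r$ for $0\le r<t$. By (12), a slot with elapsed time $\ell$ costs at most $h(\ell)$. The total cost is therefore at most

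$$
\sum_{t\ge0}\gamma^t\Bigl(\eta^th(n+t)+s\sum_{r=0}^{t-1}\eta^rh(r+1)\Bigr)
=\overline C_n+\frac{\gamma s}{1-\gamma}\,\overline C_1,
$$

where we used $\sum_{t>r}\gamma^t=\gamma^{r+1}/(1-\gamma)$. For $n=H+1$, this equals $\overline M_H$.

Truncation discards nonnegative costs, so $V_H^*(b_0)\le V^*(b_0)$. For the other inequality, follow an optimal policy of the truncated model until $n_t=H+1$, and pull in every slot from then on. The switch cannot occur before time $H+1$, so this policy costs at most $V_H^*(b_0)+\gamma^{H+1}\overline M_H$. ∎

## Appendix D: Proof of Theorem 3

Take a stationary deterministic optimal policy $\phi$ for the reduced MDP, and let $m_i^*=\inf\{n\ge1:\phi(i,n)=1\}$. Since $s=1$, every pull leads to a state of the form $(k,1)$. From such a state, $\phi$ visits only states $(i,n)$ with $1\le n\le m_i^*$, where it agrees with the stated policy. The initial state $(i_0,0)$ leads to $(i_0,1)$ under either action, so idling is optimal there. ∎

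## Appendix E: Proof of Proposition 1

Here $(P^n)_{12}=\frac25\bigl(1-(-\frac23)^n\bigr)$, which is less than $\frac12$ for $n\ge4$. The recursion (10) gives the following values.

| $n$ | $e_1P^n$ | MAP state | $\mu_1(n)$ |
|---|---|---|---|
| 1 | $(1,2)/3$ | 2 | $(1/3,\ 0)$ |
| 2 | $(7,2)/9$ | 1 | $(0,\ 4/9)$ |
| 3 | $(13,14)/27$ | 2 | $(25/27,\ 0)$ |
| 4 | $(55,26)/81$ | 1 | $(0,\ 76/81)$ |

From $n=4$ on, the MAP state is $1$. Since $P_{22}=0$, (10) gives $g_1(n)=(P^n)_{12}<\frac12$ for $n\ge5$. Also $b_{2,1}=b^1$, so $g_2(n)=g_1(n-1)$. For both values of $i$, it follows that

$$
\frac{214}{81}\le\sum_{n=1}^5g_i(n)<5,\qquad g_i(n)<\frac12\quad\text{for } n\ge6.
$$

Let $G_i:=C_{i,5}(0)=\sum_{n=1}^5\gamma^{n-1}g_i(n)$. Since $\gamma^4>0.96$, we have $2.5<G_i<5$. The cost of never pulling thus satisfies

$$
J_i^0:=\sum_{n\ge1}\gamma^{n-1}g_i(n)<G_i+50\gamma^5<55.
$$

For $a=0$, we have $1-\Gamma_5(0)=1-\gamma^5<0.05$, so the ratio in (18) exceeds $50$. For $a\ne0$, the first pull alone gives $C_{i,5}(a)\ge\gamma^4\lambda>96$, so the ratio exceeds $96$. Hence $v_5>50$, and

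$$
w_i\ge\min\{G_i+50\gamma^5,\ 96\}>J_i^0.
$$

Now let $m_1=m_2=K\to\infty$. Then $\Gamma(m)\to0$, and the second sum defining $\widetilde C_i$ is at most $\sum_{n\ge K}\gamma^{n-1}(\lambda+n)\to0$. Therefore $u_i\to J_i^0<w_i$. ∎

## Appendix F: Proof of Proposition 2

The upper estimate is proved as in [1]. Conditioning on the first success gives $J(m)=C+\Gamma(m)J(m)$, where $C$ is defined like $\widetilde C$ with $g_i$ in place of $\tilde g_i$. By (9), all these quantities are finite and $C\le\widetilde C$. Since $(I-\Gamma(m))^{-1}$ is nonnegative, $J(m)\le u$. Theorem 2 with $H=T$ and $i_0=i$ gives $V_{i,T}(1)\le V_i(1)$. Hence

$$
V_{i,T}(1)\le V_i(1)\le J_i(m)\le u_i,
$$

which proves (20). ∎
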